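\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\sign}{sign}

\title{A model-free reinforcement learning method\\ with closed-loop stability and cost guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An actor-critic can be constrained by a nonsmooth control Lyapunov function (CLF) so that it practically stabilizes a sampled nonlinear system.
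Existing guarantees of this kind use a model or a stabilizing policy, and they do not show that learning brings the cost near its optimum.
This work gives a method that needs only the CLF, its decay rate, local bounds on the size and Lipschitz constant of the dynamics, and exact state samples.
It is feasible at every step and practically semi-globally stabilizing for sampling times up to order $\bar w^{m+1}$, where $\bar w$ is the decay rate and $m$ the number of inputs.
In state dimension $n\ge2$, no deterministic controller achieves a better exponent.
For a known positive Lipschitz running cost, the cost of reaching the target is compared with the continuous-time optimum within a prescribed sublevel set of the CLF.
With a sufficiently rich critic, $n\ge3$ and sampling that is fast enough relative to the number $K$ of episodes, the total excess cost is $O(K^{(n-2)/(n-1)})$, and every episode is stabilized.
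This exponent is independent of $m$ and is minimax optimal.
\end{abstract}

\noindent\textit{Keywords:} reinforcement learning control, Lyapunov methods, sampled-data systems, regret

\section{Introduction}

Let a plant with state $x\in\R^n$ and input $u\in\U\subset\R^m$ obey
\begin{equation}\label{eq:sys}
\dot x=f(x,u),
\end{equation}
and let its performance be measured by the undiscounted cost
\begin{equation}\label{eq:cost}
J=\int_0^{\tau}\rho(x(t),u(t))\,\mathrm dt,
\end{equation}
where $\tau$ is the time at which a small target set around the origin is reached.
In reinforcement learning (RL), a critic $\hat J(x,\theta)=\langle\theta,\varphi(x)\rangle$ estimates the least such cost, and an actor selects inputs according to the estimate.
An inaccurate critic may destabilize the plant.
\citet{Osinenko2020} prevented this by constraints built from a locally Lipschitz CLF $V$.
Their main theorem states that, in the sample-and-hold (SH) mode with a sufficiently small sampling time, the constrained actor-critic is always feasible and practically stabilizing.
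It requires that $f$ be known and that $V=\hat J(\cdot,\theta^{\#})$ for some weights $\theta^{\#}$.
The sampling bound is inherited from a nominal policy, and the reduction of \eqref{eq:cost} is observed in simulation only.

The related results may be sorted into four groups.
(a) Successors of that theorem admit bounded noise \citep{Yaremenko2022} or unknown plant parameters \citep{Beckenbach2022}.
They dispense with the model if a stabilizing policy is supplied \citep{Osinenko2024}, and with the policy if the model is known and feasibility is assumed \citep{Osinenko2026}.
They do not establish convergence of the cost to the optimum.
(b) Unknown control-affine plants can be stabilized, or kept safe, from a smooth certificate by extremum seeking \citep{Scheinker2013} or fast optimistic exploration \citep{Capone2025}.
Lipschitz enclosures of the dynamics give bounds on one-step suboptimality \citep{Djeumou2020}.
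(c) Optimistic RL bounds the total excess cost, called regret.
For deterministic Lipschitz systems in discrete time, the exponent is governed by the dimension of the state-action space, here $n+m$ \citep{Yang2019}.
Bounds under calibrated statistical models exist in continuous time \citep{Treven2023} and, given a safe prior policy, under safety constraints \citep{Wendl2026}.
(d) Limits of feedback under nonparametric uncertainty were found for scalar plants by \citet{Xie2000} and, with sampling, by \citet{Xue2002}.

The \textbf{contribution} of this work is a strengthening of the theorem of \citet{Osinenko2020} in three respects.
First, with redesigned constraints, feasibility and practical stabilization hold without a model, a nominal policy or any relation between $\varphi$ and $V$.
In exchange for the model, $f$ must be Lipschitz in the input as well as the state, with known local bounds.
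Second, the admissible sampling time is explicit, and its order in the decay rate of $V$ is optimal among deterministic controllers if $n\ge2$.
Third, a particular admissible actor-critic provably learns.
For $n\ge3$ and a known positive Lipschitz running cost, its regret over $K$ episodes with sampling time $\delta$ is at most a constant times
\begin{equation}\label{eq:rate}
K^{\frac{n-2}{n-1}}+K\delta+K(\delta/K)^{\frac1{n+m+1}} .
\end{equation}
The benchmark is the best measurable control that keeps the state in a prescribed sublevel set of $V$.
The first two terms are unavoidable, even for randomized controllers.
The third can be omitted if $\delta\le K^{-(m+2)/(n-1)}$, if $K\ge\delta^{-(n+m)}$, or if $\U$ is finite.
In these cases, \eqref{eq:rate} gives the minimax rate.

Informally, the actor is free below a chosen level of $V$.
Above it, the actor must pick an input for which the data still allow a decay.
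Whenever that decay fails to occur, the data improve, so failures cannot be frequent.
The critic is chosen to be a Lyapunov function of the most optimistic model.
Its decay keeps the state from lingering in any small region, and this lowers the dimension in the first term of \eqref{eq:rate} from $n$ to $n-1$.
The method is defined in Section~\ref{sec:prelim} and analyzed in Section~\ref{sec:main}.
The lower bounds are proved in Section~\ref{sec:case}.

\textit{Notation.}
The maximum norm is $\nrm{\cdot}$, and $\B_R=\{x:\nrm x\le R\}$.
The convex hull is $\co$, $(s)_+=\max\{s,0\}$ and $\bar n=n+1$.
An \emph{$s$-cell} is a half-open cube of the grid with step $s$, in $\R^n$ or in $\R^m$.

\section{Preliminaries}\label{sec:prelim}

In the SH mode, the controller measures $x_k=x(k\delta)$ and holds an input $u_k\in\U$ on $[k\delta,(k+1)\delta)$.
It may use all past measurements.

\begin{dfn}\label{def:stab}
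A control method \emph{practically semi-globally stabilizes} \eqref{eq:sys} if, for all $0<r<R$, it can be tuned so that the following holds for some $\bar\delta,T>0$.
For each $\delta\le\bar\delta$, the trajectories from $\B_R$ are uniformly bounded and lie in $\B_r$ for all $t\ge T$.
\end{dfn}

\begin{dfn}
The \emph{lower directional derivative} of a locally Lipschitz function $V$ is
$\D_vV(x)=\liminf_{s\downarrow0}(V(x+sv)-V(x))/s$.
\end{dfn}

\begin{asm}\label{asm:clf}
The set $\U$ is compact.
A locally Lipschitz, positive-definite, proper function $V$ and a continuous positive-definite function $w$ are given such that
\begin{equation}\label{eq:clf}
\inf_{v\in\co f(x,\U)}\D_vV(x)\le-w(x),\qquad x\ne0 .
\end{equation}
\end{asm}

\begin{asm}\label{asm:lip}
The map $f$ is locally Lipschitz in $(x,u)$.
\end{asm}

Because of the convex hull, \eqref{eq:clf} is implied by the decay condition of \citet{Osinenko2020}.
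If, as there, the compact input set depends on the region of the state space, take the one belonging to the ball $\B_{R^*}$ below.

Given $0<r<R$, choose $a>0$, $b\ge4a$ and $R^*$ with
\[
\{V\le4a\}\subset\B_r,\qquad \B_R\subset\{V\le b\},\qquad \{V\le b+3a\}\subset\operatorname{int}\B_{R^*}.
\]
Put $S=\{a\le V\le b+3a\}$ and $\bar w=\min_Sw$.
Let $L\ge1$ bound $\nrm f$ and the Lipschitz constants of $f$ and $V$ on $\B_{R^*}\times\U$.
Then $\bar w\le L^2$.
The class of all plants with this bound $L$ and this pair $(V,w)$ is denoted by $\F$.
About $f$, the controller knows only that $f\in\F$.

From now on, the state argument of $f$ and $V$ is projected coordinatewise onto $\B_{R^*}$, so the above bounds hold globally.
This changes nothing in $\{V\le b+3a\}$, which the closed loop will be shown never to leave.
Let $N_\U\ge1$ be such that $\U$ meets at most $N_\U s^{-m}$ of the $s$-cells for each $s\in(0,1]$, and set
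\begin{equation}\label{eq:delta}
A=7\bar nL^3,\qquad \eta=\frac{\min\{1,a,\bar w\}}{16A},\qquad \bar\delta=\frac{\eta^{m+1}}{LN_\U}.
\end{equation}
In Sections~\ref{sec:prelim} and~\ref{sec:main}, $0<\delta\le\bar\delta$.
In particular,
\begin{equation}\label{eq:small}
\delta\le\eta,\qquad A\delta\le\tfrac1{16}\min\{1,a,\bar w\}.
\end{equation}

Each transition yields a pair $z_j=(x_j,u_j)$ and a difference quotient $\hat f_j=(x_{j+1}-x_j)/\delta$ with $\nrm{\hat f_j-f(z_j)}\le L^2\delta$.
As in set-membership identification \citep{Milanese2004,Djeumou2020}, define the \emph{enclosure}
\[
F_k(z)=\B_L\cap\bigcap_j\big(\hat f_j+\B_{L^2\delta+L\nrm{z-z_j}}\big),\qquad z=(x,u).
\]
Here $j$ runs over all transitions recorded before step $k$, including those of earlier runs.
The set $F_k(z)$ is a box containing $f(z)$, and the endpoints of its sides are $L$-Lipschitz in $z$.
With $d_k(z)=\min\{1,\min_j\nrm{z-z_j}\}$, which is $1$ if there are no data,
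\begin{equation}\label{eq:width}
\operatorname{diam}F_k(z)\le2L^2\delta+2Ld_k(z).
\end{equation}
A one-step decay of $V$ itself is not assumed.
The constraints use the \emph{look-ahead CLF}
\[
V_k(x)=\min_{v\in\co F_k(x,\U)}V(x+\bar n\delta v).
\]

Fix $T_0\ge0$.
Let the levels $\beta_k\in[2a,b+a]$ be chosen freely, possibly online, except that $\beta_k=2a$ when $k\delta\ge T_0$.
The actor-critic problem at step $k$ is
\begin{align}
\min_{u\in\U,\,v,\,\theta}\quad&\mathbb J(x_k,u,v,\theta)\notag\\
\text{s.t.}\quad&v\in F_k(x_k,u),\tag{C1}\label{C1}\\
&V_k(x_k+\delta v)\le\max\{\beta_k,\;V_k(x_k)-\tfrac34\delta\bar w\}.\tag{C2}\label{C2}
\end{align}
The objective $\mathbb J$ is arbitrary.
It may be the squared Bellman error of any critic, with $x_k+\delta v$ as the predicted state.
A step is \emph{admissible} if the applied input $u_k$ satisfies \eqref{C1} and \eqref{C2} with some $v_k$.
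Stability will follow from admissibility alone.
The cost guarantee needs one more assumption and a specific way of choosing the weights and inputs.

\begin{asm}\label{asm:cost}
The running cost $\rho$ is known and locally Lipschitz, and $\rho(x,u)>0$ for $x\ne0$.
\end{asm}

Under Assumption~\ref{asm:cost}, $L$ is taken to bound $\rho$ and its Lipschitz constant on $\B_{R^*}\times\U$ as well.
Let $\rho_0=\min_{S\times\U}\rho$.
Project the state argument of $\rho$ as above and replace $\rho$ by $\max\{\rho,\rho_0\}$, which leaves it unchanged on $S$.

The target set is $\{V\le3a\}$, and $\tau$ in \eqref{eq:cost} is the first entrance time.
Let $J^*(x)$ be the infimum of \eqref{eq:cost} over all measurable controls that steer $x$ to the target within $\{V\le b\}$.
The level $b$ may be chosen as large as desired.
The plant is run for $K$ episodes from arbitrary initial states $x_0^1,\dots,x_0^K\in\B_R$, and the data are kept between episodes.
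With $J_i$ the cost of episode $i$, the \emph{regret} is
\[
\Reg_K=\sum_{i=1}^K\big(J_i-J^*(x_0^i)\big)_+ .
\]

For the critic, let $\varphi$ consist of the multilinear hat functions of a uniform grid on $\B_{R^*}$ with step at most $\delta^2$.
Define
\begin{gather*}
M=2L/\bar w,\qquad \bar J=Mb+2,\qquad q(x)=\frac{2\bar J}a(V(x)-b)_+,\qquad \X=\{3a\le V\le b+a\},\\
T_1=\frac{(M+2\bar J/a)LR^*}{\rho_0},\qquad \lambda_0=1+Le^{LT_1}(T_1+M+2\bar J/a),\qquad \Lambda=\lambda_0A .
\end{gather*}
The critic is subject to two Lyapunov-like constraints, where $F_0$ is the enclosure at the start of the current episode:
\begin{gather}
\hat J(\cdot,\theta)\text{ is $\Lambda$-Lipschitz and }\hat J(\cdot,\theta)\ge q\text{ on }\B_{R^*},\tag{C3}\label{C3}\\
\min_{u\in\U,\;v\in F_0(x,u)}\big\{\delta\rho(x,u)+\hat J(x+\delta v,\theta)\big\}\le\hat J(x,\theta)+\Lambda\delta^2\quad\text{for all }x\in\X.\tag{C4}\label{C4}
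\end{gather}
The \emph{optimistic routine} with resolution $h\in[\delta,1]$ uses $T_0=\bar J/\rho_0$ and runs each episode as follows.
\begin{enumerate}
\item \emph{Critic.}
Minimize $\hat J(x_0,\theta)$ subject to \eqref{C3} and \eqref{C4}.
Keep $\theta$ for the episode.
\item \emph{Actor.}
Let $k^*$ be the first index with $V(x_k)\le3a$, $V(x_k)\ge b+a/2$ or $k\delta\ge T_0$.
For $k<k^*$, set $\beta_k=b+a$.
If some $h$-cell meeting $\U$ has never supplied an input at a sampled state in the $h$-cell of $x_k$, apply an input from it (a \emph{probing step}).
Otherwise apply a minimizer $u$ in \eqref{C4} at $x=x_k$ (a \emph{greedy step}).
\item \emph{Completion.}
For $k\ge k^*$, set $\beta_k=2a$ and take any admissible step.
\end{enumerate}

\section{Main Results}\label{sec:main}

Two lemmas convert \eqref{eq:clf} into a decay under one held input.
The first is a variant of the mean value inequality of \citet{Clarke1994}.

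\begin{lem}\label{lem:euler}
If $x+\B_{L\delta}\subset S$, then some $v\in\co f(x,\U)$ satisfies
$V(x+\delta v)\le V(x)-\delta\bar w+L^3\delta^2$.
\end{lem}

\begin{proof}
Let $P=\co f(x,\U)$ and $\gamma<\bar w-L^3\delta$.
By compactness, there is a largest $t\in[0,\delta]$ for which some $y\in x+tP$ satisfies $V(y)\le V(x)-\gamma t$.
Suppose that $t<\delta$.
Since $y\in S$, there is $v'\in\co f(y,\U)$ with $\D_{v'}V(y)<-\gamma-L^3\delta$.
Choose $v\in P$ with $\nrm{v-v'}\le L^2\delta$.
Then $\D_vV(y)<-\gamma$, so $V(y+sv)\le V(y)-\gamma s$ for some $s\in(0,\delta-t)$.
By convexity, $y+sv\in x+(t+s)P$, contradicting the choice of $t$.
Hence $t=\delta$.
Letting $\gamma\uparrow\bar w-L^3\delta$ proves the claim.
\end{proof}

The second lemma removes the convex hull.
It extracts a heavy point from a Carath\'eodory representation, a device used for Euler schemes by \citet{Sandberg2009}.

\begin{lem}\label{lem:lead}
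Let $H(x)\subset\R^n\times\R$ be nonempty compact sets, bounded in norm by $L$ and $L$-Lipschitz in $x$ in the Hausdorff distance.
Let $\Phi:\R^n\to\R$ be $\lambda$-Lipschitz with $\lambda\ge1$, and put
\[
\tilde\Phi(x)=\min_{(v,\ell)\in\co H(x)}\{\Phi(x+\bar n\delta v)+\bar n\delta\ell\}.
\]
\begin{enumerate}
\item[i)] The function $\tilde\Phi$ is $3\lambda$-Lipschitz, and $|\tilde\Phi-\Phi|\le2\lambda\bar nL\delta$.
\item[ii)] Let $x\in\R^n$ and $\gamma\in\R$.
Suppose that for each $y\in x+\B_{\bar nL\delta}$ some $(v,\ell)\in\co H(y)$ satisfies $\Phi(y+\delta v)+\delta\ell\le\Phi(y)-\gamma$.
Then some $(v,\ell)\in H(x)$ satisfies
\[
\tilde\Phi(x+\delta v)+\delta\ell\le\tilde\Phi(x)-\gamma+4\lambda\bar nL^2\delta^2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
The function $\Psi(x,c)=\Phi(x)+c$ is $2\lambda$-Lipschitz, and $\co H$ is $L$-Lipschitz.
With $X=(x,0)$, one has $\tilde\Phi(x)=\min_{p\in\co H(x)}\Psi(X+\bar n\delta p)$.
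This gives the bound on $|\tilde\Phi-\Phi|$ and the Lipschitz constant $\lambda+2\lambda\bar nL\delta\le3\lambda$.

For ii), let $p$ be a minimizer and $y$ the state component of $X+\bar n\delta p$.
Take the element of $\co H(y)$ given by the hypothesis, and a point $p_1\in\co H(x)$ within $\bar nL^2\delta$ of it.
Then
\[
\Psi(X+\bar n\delta p+\delta p_1)\le\tilde\Phi(x)-\gamma+2\lambda\bar nL^2\delta^2 .
\]
By Carath\'eodory's theorem in $\R^{\bar n}$, the point $(\bar np+p_1)/(\bar n+1)$ is a convex combination of $\bar n+1$ points of $H(x)$.
One of them, say $(v,\ell)$, has weight at least $1/(\bar n+1)$.
Therefore $\bar np+p_1=(v,\ell)+\bar np_2$ with $p_2\in\co H(x)$.
Choose $p_3\in\co H(x+\delta v)$ within $L^2\delta$ of $p_2$.
Then
\[
\tilde\Phi(x+\delta v)+\delta\ell\le\Psi\big(X+\delta(v,\ell)+\bar n\delta p_3\big)\le\Psi(X+\bar n\delta p+\delta p_1)+2\lambda\bar nL^2\delta^2 .
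\]
The two displayed estimates prove ii).
\end{proof}

With $H(x)=F_k(x,\U)\times\{0\}$ and $\Phi=V$, part i) and \eqref{eq:small} show that
\begin{equation}\label{eq:Vk}
V_k\text{ is $3L$-Lipschitz},\qquad |V_k-V|\le a/16 .
\end{equation}
The first theorem shows that admissible steps stabilize the plant, although their predictions may be wrong.

\begin{thm}\label{thm:stab}
Let Assumptions~\ref{asm:clf} and~\ref{asm:lip} hold and $\delta\le\bar\delta$.
If the steps $l,\dots,k-1$ are admissible with levels at most $\beta$, then
\begin{equation}\label{eq:envelope}
V(x(t))\le\max\{\beta,\;V(x_l)-\tfrac12\bar w(t-l\delta)\}+a/2,\qquad t\in[k\delta,(k+1)\delta].
\end{equation}
In particular, every admissible trajectory from $\B_R$ stays in $\{V\le b+3a/2\}$ and lies in $\{V\le5a/2\}\subset\B_r$ for all $t\ge T:=T_0+1+2b/\bar w$.
\end{thm}

\begin{proof}
First, consider the effect of one measurement.
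Let $\omega_j=2L^2\delta+2Ld_j(z_j)$ and fix a coordinate.
By \eqref{eq:width}, the upper endpoint of $F_j(z)$ exceeds this coordinate of $f(z_j)$ by at most $\omega_j+L\nrm{z-z_j}$.
The upper endpoint of the box added at step $j$ exceeds it by at least $L\nrm{z-z_j}$.
So the upper endpoint moves by at most $\omega_j$, and likewise the lower one.
Hence each point of $F_j(z)$ is within $\omega_j$ of $F_{j+1}(z)$, for every $z$, and
\[
V_{j+1}\le V_j+\bar nL\delta\omega_j .
\]
Moreover, $\nrm{x_{j+1}-x_j-\delta v_j}\le\delta(\omega_j+L^2\delta)$ by \eqref{C1}.
Since $2\bar n+9\le7\bar n$,
\[
\bar nL\delta\omega_j+3L\delta(\omega_j+L^2\delta)\le e_j:=A\delta\big(\delta+d_j(z_j)\big).
\]
With \eqref{C2} and \eqref{eq:Vk}, this yields
\begin{equation}\label{eq:rec}
V_{j+1}(x_{j+1})\le\max\{\beta,\;V_j(x_j)-\tfrac34\delta\bar w\}+e_j .
\end{equation}

Next, sum the errors over any block of consecutive steps of total duration $t'$.
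Fix $s\in(0,1)$ and cut the block into at most $1+Lt'/s$ time intervals of length at most $s/L$.
States in one interval differ by at most $s$.
Two steps in one interval that both have $d_j(z_j)>s$ must therefore use inputs from different $s$-cells.
So the block has at most $(1+Lt'/s)N_\U s^{-m}$ such steps.
Integrating over $s\in(\eta,1)$ and using \eqref{eq:delta} gives
\[
\delta\sum_jd_j(z_j)\le\eta t'+\delta N_\U\eta^{-m}(1+Lt')\le2\eta t'+\eta .
\]
Consequently,
\begin{equation}\label{eq:block}
\sum_je_j\le A(3\eta t'+\eta)\le\tfrac14\bar wt'+a/16 .
\end{equation}

Iterating \eqref{eq:rec} bounds $V_k(x_k)$ by the largest of the numbers
\[
V_l(x_l)-\tfrac34(k-l)\delta\bar w+\sum_{i=l}^{k-1}e_i,\qquad
\beta-\tfrac34(k-1-j)\delta\bar w+\sum_{i=j}^{k-1}e_i\quad(l\le j<k).
\]
By \eqref{eq:block} and $\delta\bar w\le L^2\delta\le a/16$, it follows that
\[
V_k(x_k)\le\max\{\beta,\;V_l(x_l)-\tfrac12(k-l)\delta\bar w\}+a/8 .
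\]
Replacing $V_k$ and $V_l$ by $V$ adds at most $a/8$.
The inter-sample change of $V$ adds at most $a/16$, and replacing $k\delta$ by $t$ adds at most $a/32$.
This proves \eqref{eq:envelope}.
For the remaining claims, apply it with $l=0$, $\beta=b+a$, and then with $l=\lceil T_0/\delta\rceil$, $\beta=2a$.
\end{proof}

It remains to see that an admissible step always exists.

\begin{thm}\label{thm:feas}
Let Assumptions~\ref{asm:clf} and~\ref{asm:lip} hold, $\delta\le\bar\delta$ and $x_0\in\B_R$.
If the steps before $k$ are admissible, then \eqref{C1} and \eqref{C2} are feasible at step $k$.
If $V(x_k)\le\beta_k-a/2$, then every input is admissible.
\end{thm}

\begin{proof}
Any pair satisfying \eqref{C1} has $V_k(x_k+\delta v)\le V(x_k)+L^2\delta+a/16\le V(x_k)+a/8$.
This proves the last claim.
In the remaining case, $3a/2<V(x_k)\le b+3a/2$ by Theorem~\ref{thm:stab}, so $x_k+\B_{(\bar n+1)L\delta}\subset S$.
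Since $f(y,\U)\subset F_k(y,\U)$, Lemma~\ref{lem:euler} verifies the hypothesis of Lemma~\ref{lem:lead}~ii) for $\Phi=V$, $H=F_k(\cdot,\U)\times\{0\}$ and $\gamma=\delta\bar w-L^3\delta^2$.
Hence there are $u\in\U$ and $v\in F_k(x_k,u)$ with
\[
V_k(x_k+\delta v)\le V_k(x_k)-\delta\bar w+A\delta^2\le V_k(x_k)-\tfrac{15}{16}\delta\bar w .\qedhere
\]
\end{proof}

\begin{rem}\label{rem:known}
If $f$ is known, take $F_k(z)=\{f(z)\}$.
Then \eqref{eq:rec} holds with $e_j=A\delta^2$, and both theorems hold for all $\delta\le\eta$.
No continuity in $u$ is needed in this case, only boundedness and a Lipschitz bound in $x$ that is uniform in $u$.
Indeed, the lemmas apply to the closure of $f(x,\U)$, and the margin between $15/16$ and $3/4$ allows a return from the closure to an actual input.
So the setting of \citet{Osinenko2020} is covered too, with an explicit sampling bound and no structural assumption on the critic.
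\end{rem}

Now turn to the cost.
Below, $C$ denotes constants that depend only on $n,m,\U,L,\rho_0,a,b,\bar w,R^*$.
In particular, they do not depend on $\delta$, $h$, $K$, the initial states or $f\in\F$.

\begin{thm}\label{thm:critic}
Let Assumptions~\ref{asm:clf}--\ref{asm:cost} hold, $\delta\le\bar\delta$ and $x_0\in\B_R$.
Then the critic problem of the optimistic routine has a solution $\theta$, and
\begin{equation}\label{eq:optimism}
\hat J(x_0,\theta)\le\min\{J^*(x_0),Mb\}+C\delta .
\end{equation}
\end{thm}

\begin{proof}
A feasible critic is built from the true plant; it is used in the analysis only.
For a probability measure $\nu$ on $\U$, write $f(y,\nu)$ and $\rho(y,\nu)$ for the means.
Put $g=M(V-3a+A\delta)_+\le MV$ and
\[
\Phi(x)=\inf\Big\{\delta\sum_{j<N}\rho(y_j,\nu_j)+g(y_N)+\max_{j\le N}q(y_j)\Big\}.
\]
The infimum is over $N\ge0$ and $\nu_0,\dots,\nu_{N-1}$, with $y_0=x$ and $y_{j+1}=y_j+\delta f(y_j,\nu_j)$.
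One has $q\le\Phi\le g+q\le\rho_0T_1$, so only $N\delta\le T_1$ matters.
Over this horizon, sequences driven by the same measures separate by a factor of at most $e^{LT_1}$.
Thus $\Phi$ is $\lambda_0$-Lipschitz.

To bound $\Phi(x_0)$, note first that $N=0$ gives $\Phi(x_0)\le Mb$.
Next, take a control from the definition of $J^*(x_0)$ with cost at most $Mb$, so that $\tau\le Mb/\rho_0$.
Let $N=\lfloor\tau/\delta\rfloor$, and let $\nu_j$ be the distribution of its values over $[j\delta,(j+1)\delta]$.
Its trajectory satisfies
\[
\nrm{y_{j+1}-x((j+1)\delta)}\le(1+L\delta)\nrm{y_j-x(j\delta)}+L^2\delta^2 ,
\]
so all these errors are at most $C\delta$.
Hence $g(y_N)\le C\delta$, $q(y_j)\le C\delta$, and the accumulated running costs differ by at most $C\delta$.
This shows that
\begin{equation}\label{eq:Phi}
\Phi(x_0)\le\min\{J^*(x_0),Mb\}+C\delta .
\end{equation}

For the decay, let $H(y)=\{(f(y,u),\rho(y,u)):u\in\U\}$, $x\in\X$ and $y\in x+\B_{\bar nL\delta}$.
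Then $y+\B_{L\delta}\subset S$, and Lemma~\ref{lem:euler} gives $v\in\co f(y,\U)$ with $V(y+\delta v)\le V(y)-\delta\bar w/2$.
Since $g(y)\ge M(A-\bar nL^2)\delta\ge M\delta\bar w/2=L\delta$, this step lowers $g$ by at least $L\delta$.
It costs at most $L\delta$ and does not raise $q$.
So the infimum defining $\Phi(y)$ can be restricted to $N\ge1$.
Splitting off the first step gives
\[
\min_{(v,\ell)\in\co H(y)}\{\delta\ell+\Phi(y+\delta v)\}\le\Phi(y).
\]
By Lemma~\ref{lem:lead} with $\gamma=0$, each $x\in\X$ therefore has an input $u$ with
\[
\delta\rho(x,u)+\tilde\Phi(x+\delta f(x,u))\le\tilde\Phi(x)+4\lambda_0\bar nL^2\delta^2 .
\]

Let $W$ be the multilinear interpolant of $\tilde\Phi$ on the grid of $\varphi$.
It is $3n\lambda_0$-Lipschitz and within $3\lambda_0\delta^2$ of $\tilde\Phi$ on $\B_{R^*}$.
The function $W+2\lambda_0\bar nL\delta+3\lambda_0\delta^2$ lies in the span of $\varphi$, and between $\Phi$ and $\Phi+C\delta$.
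It satisfies \eqref{C3}.
It also satisfies \eqref{C4}, because $f(z)\in F_0(z)$ and $4\lambda_0\bar nL^2+6\lambda_0\le\Lambda$.
Finally, the feasible set is closed, and under \eqref{C3} a bound on $\hat J(x_0,\theta)$ bounds all the nodal values $\theta$.
Hence a minimizer exists, and \eqref{eq:Phi} gives \eqref{eq:optimism}.
\end{proof}

\begin{thm}\label{thm:cost}
Let Assumptions~\ref{asm:clf}--\ref{asm:cost} hold, $\delta\le\bar\delta$ and $h\in[\delta,1]$.
Then every step of the optimistic routine is admissible, and
\begin{equation}\label{eq:regret}
\Reg_K\le C\Big(1+Kh+\int_h^1s^{1-n}\,\mathrm ds+\delta h^{-(n+m)}\Big).
\end{equation}
If $\U$ is finite and probing is switched off, then \eqref{eq:regret} holds without its last term, for every $h\in[\delta,1]$.
\end{thm}

\begin{proof}
Admissibility follows from Theorem~\ref{thm:feas}.
By Theorem~\ref{thm:stab}, every episode costs at most $LT\le C$.
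Since $h\ge\delta$, the bound is trivial when $\delta$ exceeds any fixed constant, so $\delta$ may be assumed small.

\emph{Reduction to Bellman errors.}
Fix an episode, write $\hat J$ for its critic, and put
\[
\eps_k=\delta\rho(z_k)+\hat J(x_{k+1})-\hat J(x_k),\qquad E=\sum_{k<k^*}(\eps_k)_+,\qquad D_k=d_0(z_k).
\]
Thus $D_k$ measures the distance to the data of earlier episodes.
For every $k<k^*$, one has $x_k\in\X$ and $\eps_k\le C\delta$.
At a greedy step, \eqref{C3}, \eqref{C4} and \eqref{eq:width} give, with $C_1=4\Lambda L^2$,
\begin{equation}\label{eq:td}
\eps_k\le\Lambda\delta^2+\Lambda\delta(3L^2\delta+2LD_k)\le C_1\delta(\delta+D_k).
\end{equation}
Telescoping yields
\[
\delta\sum_{k<k^*}\rho(z_k)+\hat J(x_{k^*})\le\hat J(x_0)+E,\qquad\text{where }k^*\delta\le T_0+1 .
\]
If $V(x_{k^*})\le3a$, then $\hat J\ge0$ and \eqref{eq:optimism} give $J\le J^*(x_0)+E+C\delta$.
Otherwise the left-hand side is at least $\bar J$, by the choice of $q$ and $T_0$.
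Since $\hat J(x_0)\le\bar J-1$ for small $\delta$, this forces $E\ge1$, while $J\le C$.
In both cases,
\begin{equation}\label{eq:episode}
(J-J^*(x_0))_+\le C(E+\delta).
\end{equation}

\emph{Exceptional episodes.}
Let $s_0=\min\{1/2,\rho_0/(4C_1)\}$ and assume $\delta\le s_0$.
Call an episode exceptional if $D_k>s_0$ for some $k<k^*$.
Choosing one such $z_k$ in each exceptional episode gives an $s_0$-separated subset of $\B_{R^*}\times\U$.
So there are at most $C$ such episodes, and they contribute at most $C$ to the regret.
They are left out from here on.
In the other episodes, \eqref{eq:td} shows that each greedy step lowers $\hat J$ by at least $\delta\rho_0/2$.

\emph{Time spent in a cell.}
Let $\mu_k=\min_{j\le k}\hat J(x_j)$.
Call a greedy step a \emph{record} if $\mu_{k+1}\le\mu_k-\delta\rho_0/4$.
The gap $G_k=\hat J(x_k)-\mu_k$ satisfies
\[
G_0=0,\qquad G_{k+1}=\big(G_k+\hat J(x_{k+1})-\hat J(x_k)\big)_+ .
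\]
It does not grow at greedy steps, and it drops by at least $\delta\rho_0/4$ at those that are not records.
At a probing step, it grows by at most $\Lambda L\delta$.
If the episode has $P$ probing steps, it therefore has at most $CP$ greedy steps that are not records.
Together with \eqref{eq:td}, this gives
\begin{equation}\label{eq:E}
E\le C\delta+C\delta P+C\delta\sum_{\text{records}}D_k .
\end{equation}
At records, the values $\hat J(x_{k+1})=\mu_{k+1}$ differ pairwise by at least $\delta\rho_0/4$.
For records with $x_k$ in a set of diameter at most $s$, they lie in an interval of length $\Lambda(s+2L\delta)$.
Hence, for $s\ge\delta$, such a set contains at most $Cs/\delta$ records of one episode.

\emph{Summation over episodes.}
Each probing step uses a new pair of $h$-cells, so there are at most $Ch^{-(n+m)}$ of them in total.
Let $2h\le s<1$, and let $Q$ be an $(s/2)$-cell.
Suppose that a greedy step is taken at $x_k\in Q$.
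At that moment, every $h$-cell meeting $\U$ has supplied an input at a state within $h$ of $x_k$.
Every point of $Q\times\U$ is then within $s$ of the data.
Therefore records with $x_k\in Q$ and $D_k>s$ occur in at most one episode.
There are at most $Cs^{-n}$ relevant cells $Q$, so over all episodes
\begin{equation}\label{eq:count}
\delta\cdot\#\{\text{records with }D_k>s\}\le Cs^{1-n}.
\end{equation}
For smaller $s$, the left-hand side is at most $K(T_0+1)$.
Integrating over $s\in(0,1)$ gives
\[
\delta\sum_{\text{episodes}}\ \sum_{\text{records}}D_k\le CKh+C\int_h^1s^{1-n}\,\mathrm ds .
\]
With \eqref{eq:episode} and \eqref{eq:E}, this proves \eqref{eq:regret}.

If $\U$ is finite and probing is off, then $P=0$.
For an $s$-cell $Q$ and $u\in\U$, steps with $x_k\in Q$, $u_k=u$ and $D_k>s$ occur in at most one episode.
So \eqref{eq:count} holds for all $s\in[\delta,1)$, and the proof ends in the same way.
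\end{proof}

These results combine into the main theorem.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{asm:clf} and~\ref{asm:lip} hold, let $0<r<R$, and let $\delta\le\bar\delta$ with $\bar\delta$ from \eqref{eq:delta}.
The following holds for every plant $f\in\F$, unknown to the controller.
\begin{enumerate}
\item[i)] For any critic and objective, an admissible sequence exists from every $x_0\in\B_R$.
Every such sequence is practically stabilizing in the sense of Definition~\ref{def:stab}, with $V(x(t))\le b+3a/2$ and reaching time $T=T_0+1+2b/\bar w$.
\item[ii)] Let Assumption~\ref{asm:cost} hold as well, let $n\ge3$ and $K\ge1$, and set
\[
h=\max\big\{K^{-1/(n-1)},\ \delta,\ (\delta/K)^{1/(n+m+1)}\big\}.
\]
Then the optimistic routine is admissible in every episode, and
\[
\Reg_K\le C\big(K^{\frac{n-2}{n-1}}+K\delta+K(\delta/K)^{\frac1{n+m+1}}\big).
\]
The last term can be omitted if $\delta\le K^{-(m+2)/(n-1)}$, if $K\ge\delta^{-(n+m)}$, or if $\U$ is finite and probing is off.
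\end{enumerate}
\end{thm}

\begin{proof}
Part i) consists of Theorems~\ref{thm:stab} and~\ref{thm:feas}.
With the given $h$, each term in the bracket in \eqref{eq:regret} is at most $Kh$.
The two conditions on $\delta$ and $K$ say that the third entry in the definition of $h$ is at most the first or the second, respectively.
For finite $\U$, apply Theorem~\ref{thm:cost} with $h=\max\{K^{-1/(n-1)},\delta\}$.
\end{proof}

\begin{rem}
For $n\le2$, use $1/K$ as the first entry in $h$.
By \eqref{eq:regret}, the three-term bound then holds with its first term replaced by $\log(2K)$ if $n=2$, and by $1$ if $n=1$.
\end{rem}

\section{Case study and discussion}\label{sec:case}

Two families of plants show that the orders in Theorem~\ref{thm:main} are inherent to the problem.
In this section, subscripts of $x$, $y$ and $u$ denote coordinates, and $\mathbf e_j$ are the unit vectors.
The first family concerns the sampling time.
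It uses the familiar adversary argument of altering the plant only where the controller never observes it.

\begin{prop}\label{prop:sampling}
Let $n\ge2$, $\U=[-1,1]^m$, $0<\eps\le1/5$, $V(x)=\nrm x_2$ and $w(x)=\eps\min\{1,\nrm x_2\}$.
Let $\delta\ge20\eps^{m+1}$.
For every deterministic SH controller, there is a plant satisfying Assumption~\ref{asm:clf} on which the trajectory from $\mathbf e_1$ is unbounded.
The size and the Lipschitz constant of this plant are bounded in terms of $n$ alone.
\end{prop}

\begin{proof}
Put $x^\perp=(-x_2,x_1,0,\dots,0)$.
For a $1$-Lipschitz function $\psi$ with values in $[0,\eps]$, let
\[
f_\psi(x,u)=\frac{(\eps-2\psi(x,u))\,x+x^\perp}{\max\{1,\nrm x_2\}} .
\]
These plants obey the stated bounds.
Run the controller on $f_0$.
The trajectory is a planar spiral with radius $\nrm{x(t)}_2=1+\eps t$ and angular speed $1/\nrm{x(t)}_2$.
Let $\Gamma=\{(x(t),u(t)):t\ge0\}$ and $\psi=\min\{\eps,\operatorname{dist}(\cdot,\Gamma)\}$.
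Since $\psi=0$ on $\Gamma$, the controller produces the same unbounded trajectory on $f_\psi$.
If $\psi(x,u)=\eps$, then $\D_{f_\psi(x,u)}V(x)=-w(x)$.
So it suffices to find such an input for each $x$.

Let $t<t'$ be two times at which the trajectory is within $\eps$ of $x$.
The two points are less than $3\eps$ apart in the Euclidean norm.
Hence $t'-t\le3$, and their radii differ by a factor of at most $2$.
The angle $\alpha$ swept between them satisfies $(t'-t)/\nrm{x(t')}_2\le\alpha\le3<\pi$.
Therefore
\[
3\eps\ge\tfrac2\pi\alpha\nrm{x(t)}_2\ge(t'-t)/\pi,\qquad\text{so}\quad t'-t\le10\eps .
\]
At most $10\eps/\delta+2$ inputs are thus applied within $\eps$ of $x$.
Their $\eps$-neighborhoods cover at most the fraction $(10\eps/\delta+2)\eps^m\le1/2+2/5<1$ of the volume of $\U$.
Any uncovered input has $\psi(x,u)=\eps$.
\end{proof}

For fixed $r$ and $R\ge1$, the rate $\bar w$ in this example is proportional to $\eps$, and $\bar\delta$ is of order $\eps^{m+1}$.
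So $\bar w^{m+1}$ is the exact order of the sampling time that deterministic controllers can guarantee without a model.
With a model, order $\bar w$ suffices by Remark~\ref{rem:known}.

The second family concerns the cost.
Its plants are affine in one input coordinate and converge to the origin under every control.
The lower bound is therefore due to learning and sampling, not to the stability requirement.

\begin{prop}\label{prop:regret}
Let $n\ge2$, and let $\U\subset[-1,1]^m$ be compact and contain inputs with $u_1=1$ and $u_1=-1$.
Take $V(x)=\nrm x$, $w=V/2$, $a=1/3$, $b=4$, $r=4/3$, $R=3$ and
\[
\rho(x,u)=1+\min\{1,(-x_1)_+\}\,(|x_2|+1-|u_1|).
\]
There are $L,c>0$, depending only on $n$, with the following property.
For all $K\ge1$, $\delta\le1/2$ and every SH controller, possibly randomized, some $f\in\F$ and some initial states in $\B_R$ give
\[
\mathbb E\Reg_K\ge c\big(K^{\frac{n-2}{n-1}}+K\delta\big).
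\]
\end{prop}

\begin{proof}
It suffices to obtain each term separately.
The target is $\B_1$.
Define the Lipschitz field $\xi_j(x)=\sign(x_j)(2|x_j|-\nrm x)_+$.
It satisfies $|\xi_j|\le|x_j|$, with $\xi_j=x_j$ if $|x_j|=\nrm x$ and $\xi_j=0$ if $|x_j|\le\nrm x/2$.

\emph{First term.}
Let $\eps=1/(8\lceil K^{1/(n-1)}\rceil)$.
Choose points $c^1,\dots,c^K\in[-\frac14,\frac14]^{n-1}$ at mutual distances of at least $4\eps$, and independent uniform signs $\sigma_1,\dots,\sigma_K$.
With $x'=(x_2,\dots,x_n)$, put
\begin{gather*}
\chi(s)=(\min\{s,1-s\})_+,\qquad p(y)=\sign(y_1)\min\{|y_1|,(2\eps-\nrm y)_+\},\\
\psi(x)=\chi(x_1-1)\sum_i\sigma_ip(x'-c^i),\qquad f(x,u)=-(1+\psi(x))\xi(x)+\eps\chi(x_1-2)u_1\mathbf e_2 .
\end{gather*}
At most one summand in $\psi$ is nonzero at any point.
Hence $|\psi|\le1/16$, and the local bounds on $f$ do not depend on $K$.
Every input gives $\D_{f(x,u)}V(x)\le-\nrm x/2$, so $f\in\F$ for a suitable $L$.

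Start episode $i$ at $(3,c^i)$.
While $x_1$ falls from $3$ to $2$, which takes time $\ln\frac32$, the input only shifts $x_2$ by some amount $\zeta$.
Here $|\zeta|\le\gamma\eps$ with $\gamma=\int_2^3\chi(s-2)s^{-1}\,\mathrm ds\in[\frac1{12},\frac18]$, and both extreme shifts are attainable.
Afterwards the input has no effect, and the remaining time to the target is $\Theta(\sigma_i\zeta)$, where
\[
\Theta(y)=\int_1^2\frac{\mathrm ds}{s\,(1+y\chi(s-1))} .
\]
Along the way, $\rho=1$.
Neither the earlier episodes nor the first part of episode $i$ visit a state where $f$ depends on $\sigma_i$.
So $\zeta$ is independent of $\sigma_i$.
By convexity of $\Theta$, one obtains $\mathbb EJ_i\ge\ln\frac32+\Theta(0)$, whereas the optimal cost is at most $\ln\frac32+\Theta(\gamma\eps)$.
The difference is at least an absolute constant times $\eps$.
Summing over $i$ and fixing the worst signs gives the first term.

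\emph{Second term.}
Let $f(x,u)=-\xi(x)+\frac12\min\{1,\nrm x\}u_1\mathbf e_2$, which again lies in $\F$.
Start every episode at $-3\mathbf e_1$.
Since $|\dot x_1|\le|x_1|$, one has $\tau\ge\ln3$.
Rapid switching between $u_1=\pm1$ keeps $x_2$ arbitrarily small, so the optimal cost is $\ln3$.
For $t\le1/2$, every trajectory has $x_1\le-1$, $|x_2|\le1/4$ and $\dot x_2=u_1/2$.
On each full sampling interval in $[0,1/2]$, therefore,
\[
\int(\rho-1)\,\mathrm dt\ge|u_1|\delta^2/8+(1-|u_1|)\delta\ge\delta^2/8 .
\]
There are at least $1/(4\delta)$ such intervals.
So each episode has an excess cost of at least $\delta/32$.
\end{proof}

For comparison with the case study of \citet{Osinenko2020}, consider the non-holonomic integrator with the nonsmooth CLF and the quadratic cost used there.
It has $n=3$ and $m=2$.
Theorem~\ref{thm:main} stabilizes every episode without the system equations and gives $\Reg_K\le C\sqrt K$ for $\delta\le\min\{\bar\delta,K^{-2}\}$.

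The results have several limitations.
For infinite $\U$ and $K^{-(m+2)/(n-1)}<\delta<K^{-1/(n+m)}$, the upper and lower regret bounds do not match.
The logarithm for $n=2$ is not shown to be necessary.
Measurements are assumed exact, and cost incurred after reaching the target is not counted.
The constant $C$ can be exponential in the horizon $T_1$.
Finally, the critic step of the optimistic routine is a problem over a grid of the state space, and no computational efficiency is claimed for it.
The stability guarantee does not depend on this step.

\section{Conclusion}

A nonsmooth CLF and local Lipschitz bounds suffice to make a sampled actor-critic feasible and practically stabilizing, without a model, a nominal policy or a structural assumption on the critic.
For $n\ge2$, the order of the sampling time in the decay rate is optimal among deterministic controllers.
Under the same constraints, an optimistic critic learns the least cost of reaching the target within a prescribed sublevel set.
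For $n\ge3$ and sufficiently fast sampling, it does so at the minimax rate.
In that regime, stabilizing every episode does not worsen the order of the regret.

\begin{thebibliography}{99}

\bibitem[Beckenbach et~al.(2022)]{Beckenbach2022}
Beckenbach, L., Osinenko, P., and Streif, S. (2022).
A stabilizing reinforcement learning approach for sampled systems with partially unknown models.
Preprint.

\bibitem[Capone et~al.(2025)]{Capone2025}
Capone, A., Cosner, R., Ames, A., and Hirche, S. (2025).
Learning safe control via on-the-fly bandit exploration.
arXiv:2506.10279.

\bibitem[Clarke and Ledyaev(1994)]{Clarke1994}
Clarke, F.H. and Ledyaev, Y.S. (1994).
Mean value inequalities in Hilbert space.
\emph{Trans. Amer. Math. Soc.}, 344(1).

\bibitem[Djeumou et~al.(2020)]{Djeumou2020}
Djeumou, F., Vinod, A.P., Goubault, E., Putot, S., and Topcu, U. (2020).
On-the-fly control of unknown smooth systems from limited data.
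arXiv:2009.12733.

\bibitem[Milanese and Novara(2004)]{Milanese2004}
Milanese, M. and Novara, C. (2004).
Set membership identification of nonlinear systems.
\emph{Automatica}, 40(6).

\bibitem[Osinenko(2026)]{Osinenko2026}
Osinenko, P. (2026).
Continuous-time critic as a Lyapunov function: projected adaptation and cart-pole stabilization.
arXiv:2610.09988.

\bibitem[Osinenko et~al.(2020)]{Osinenko2020}
Osinenko, P., Beckenbach, L., G\"ohrt, T., and Streif, S. (2020).
A reinforcement learning method with closed-loop stability guarantee.
arXiv:2006.14034.

\bibitem[Osinenko et~al.(2024)]{Osinenko2024}
Osinenko, P., Yaremenko, G., Zashchitin, R., Bolychev, A., Ibrahim, S., and Dobriborsci, D. (2024).
Critic as Lyapunov function (CALF): a model-free, stability-ensuring agent.
arXiv:2409.09869.

\bibitem[Sandberg(2009)]{Sandberg2009}
Sandberg, M. (2009).
The forward Euler scheme for nonconvex Lipschitz differential inclusions converges with rate one.
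arXiv:0901.4811.

\bibitem[Scheinker and Krsti\'c(2013)]{Scheinker2013}
Scheinker, A. and Krsti\'c, M. (2013).
Minimum-seeking for CLFs: universal semiglobally stabilizing feedback under unknown control directions.
\emph{IEEE Trans. Automat. Control}, 58(5).

\bibitem[Treven et~al.(2023)]{Treven2023}
Treven, L., H\"ubotter, J., Sukhija, B., D\"orfler, F., and Krause, A. (2023).
Efficient exploration in continuous-time model-based reinforcement learning.
arXiv:2310.19848.

\bibitem[Wendl et~al.(2026)]{Wendl2026}
Wendl, M., As, Y., Prajapat, M., Pollak, A., Coros, S., and Krause, A. (2026).
Safe exploration via policy priors.
arXiv:2601.19612.

\bibitem[Xie and Guo(2000)]{Xie2000}
Xie, L.L. and Guo, L. (2000).
How much uncertainty can be dealt with by feedback?
\emph{IEEE Trans. Automat. Control}, 45(12).

\bibitem[Xue and Guo(2002)]{Xue2002}
Xue, F. and Guo, L. (2002).
On limitations of the sampled-data feedback for nonparametric dynamical systems.
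\emph{J. Syst. Sci. Complex.}, 15(3).

\bibitem[Yang et~al.(2019)]{Yang2019}
Yang, L.F., Ni, C., and Wang, M. (2019).
Learning to control in metric space with optimal regret.
arXiv:1905.01576.

\bibitem[Yaremenko et~al.(2022)]{Yaremenko2022}
Yaremenko, G., Malaniya, G., and Osinenko, P. (2022).
A framework for online, stabilizing reinforcement learning.
arXiv:2207.08730.

\end{thebibliography}

\end{document}
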